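# HOW FAR BEYOND THE CENSORING POINT CAN A POISSON MIXTURE BE ESTIMATED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ from a Poisson mixture is randomly right censored, and the largest censoring time is close to $m\to\infty$. Suppose that $n$ is at least exponential in $m$ and that the rescaled logarithm of the censoring tail has a concave limit. We show that estimation is possible beyond $m$, up to a sharp horizon $bm$ with $1<b\le 2$. Below the horizon, maximum likelihood recovers the distribution function of the counts with exponentially small error, uniformly over all mixing distributions. Above it, the minimax error tends to the trivial value $1/2$. The constant $b$ comes from an obstacle problem, which we solve for geometric censoring tails. For counts top-coded at $m$, $b=2$ holds exactly when $\lim m^{-1}\log n\ge\log 9$.

*2020 Mathematics Subject Classification.* Primary: 62G05. Secondary: 62N02, 31A15.
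*Key words and phrases.* Poisson mixture; Censoring; Extrapolation; Maximum likelihood.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. counts with probabilities

$$p_G(x)=\int\pi_x\,dG,\qquad \pi_x(\lambda)=e^{-\lambda}\frac{\lambda^x}{x!},\qquad x=0,1,\dots,\tag{1.1}$$

where $G$ is an unknown distribution on $[0,\infty)$. Write $\Pi_k=\sum_{x\le k}\pi_x$ and $F_G(k)=\int\Pi_k\,dG$. The censoring times $Y_1,\dots,Y_n\ge0$ are i.i.d. and independent of the counts. Their survival function $S(y)=P(Y_1\ge y)$ may depend on $n$. Only $Z_i=X_i\wedge Y_i$ and $\Delta_i=\mathbf 1_{[X_i\le Y_i]}$ are observed.

Klaassen and Mnatsakanov [8] estimate a compactly supported $G$ in this model under a condition that keeps the censoring light. They exclude bounded censoring times, because finitely many probabilities (1.1) do not identify $G$. We ask what can still be estimated when censoring hides the upper part of the distribution. If the largest censoring time is about $m$, no count much above $m$ is ever seen, and the Poisson noise at that level is only of order $\sqrt m$. One might therefore expect the data to be silent shortly after $m$. In fact they can be informative up to $2m$.

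Consider the minimax risk

$$R_n(k)=\inf_T\sup_G E_G|T-F_G(k)|\le\tfrac12 .$$

Assumption 4.1 below asks that $\max_iY_i$ concentrate around $m$ and that $(2m)^{-1}\log(nS(sm))$ have a concave limit $\psi(s)$, possibly $\psi\equiv\infty$. Under this assumption and for $\psi\not\equiv0$, we find a constant $b=b(\psi)\in(1,2]$ with

$$R_n(\lfloor tm\rfloor)\to0\quad(t<b),\qquad R_n(\lfloor tm\rfloor)\to\tfrac12\quad(t>b).$$

The first limit is attained by maximum likelihood, which needs neither tuning nor knowledge of $S$. For mixing densities on $[0,Dm]$ bounded by $C/m$, with $CD>1$, the mean integrated squared error of [8] has minimax order $m^{-2}$ if $D<b$ and order $1$ if $D>b$.

For a fixed censoring distribution with $S(k+1)/S(k)\to q\in(0,1)$ the assumptions hold, and

$$b=\frac{\log(1/q)}{\sqrt{1-q}\ \operatorname{artanh}\sqrt{1-q}}.\tag{1.2}$$

If $q=0$, as for Poisson censoring times, then $b=2$. For top-coding at $m$ with $n/9^m\to\infty$ we also determine the Gaussian profile of the transition at $2m$.

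Rates for uncensored data are given in [16], [9], [5] and [14], and for growing intensities in [2]. We know of no earlier result on estimation beyond the censoring range in model (1.1).

Several of our tools are classical. A polynomial of degree $m$ times $e^{-\lambda}$ attains its supremum norm in $[0,2m]$; see [11]. Weighted potential theory is applied to the extrapolation of entire functions in [1]. Doubling also limits the Good–Toulmin series [4], which extrapolates in the exposure rather than in the count. The duality between polynomial approximation and two-point bounds is developed in [12]. An equilibrium problem that combines a line charge with a planar charge, as ours does, occurs for random matrices in [3].

For a finite real sequence $a$ we write $f_a=\sum_xa_x\pi_x$. The total variation distance between the laws of the censored sample under $G_0$ and $G_1$ is denoted by $d_n(G_0,G_1)$. Le Cam's two-point inequality reads

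$$R_n(k)\ge\tfrac12|F_{G_0}(k)-F_{G_1}(k)|\,(1-d_n(G_0,G_1)).\tag{1.3}$$

## 2. Construction of the Horizon

We can estimate $\int f_a\,dG$ if $|a_x|$ is small compared with $\sqrt{nS(x)}$. To approximate a probability, $f_a$ must also be bounded. These requirements put two obstacles on the logarithm of the polynomial $e^\lambda f_a(\lambda)$.

For the boundedness requirement, write $z=1+\cosh(\alpha+i\beta)$ with $\alpha\ge0$, so that $|z|=\cosh\alpha+\cos\beta$, and put

$$W(z)=\operatorname{Re}z+\alpha-\sinh\alpha\cos\beta .\tag{2.1}$$

Up to a constant, $W(z)=\pi^{-1}\int_0^2\log|z-t|\sqrt{(2-t)/t}\,dt$. Thus $W$ is continuous, subharmonic, and harmonic off $[0,2]$. We have $W(t)=t$ on $[0,2]$ and $W(t)<t$ for $t>2$.

Let $\mathcal L$ be the class of subharmonic functions $u$ on $\mathbb C$ with $u(z)\le\log|z|+O(1)$ at infinity. The maximum principle gives

$$u\in\mathcal L,\quad u(t)\le t\ \text{ on }[0,2]\quad\Longrightarrow\quad u\le W.\tag{2.2}$$

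A *profile* is a continuous, concave, nonincreasing function $\psi:[0,1]\to[0,\infty)$, or the constant $\infty$. The obstacle for coefficients of size $e^{m\psi(x/m)}$ is

$$Q(r)=\max_{0\le s\le1}\{\psi(s)+s\log(er/s)\}.$$

For $\psi\equiv0$ this is the function $Q_0$ that equals $r$ on $[0,1]$ and $1+\log r$ on $[1,\infty)$. In general $Q_0\le Q\le Q_0+\psi(0)$. For finite $\psi$, Legendre duality in the variable $\log r$ yields

$$\psi(s)=\inf_{r>0}\{Q(r)-s\log(er/s)\},\qquad0\le s\le1.\tag{2.3}$$

Let $\mathcal U$ consist of all $u\in\mathcal L$ with $u(z)\le Q(|z|)$ on $\mathbb C$ and $u(t)\le t$ on $[0,\infty)$. By (2.2), these are the subharmonic minorants of the continuous function $V_1(z)=W(z)\wedge Q(|z|)$. The upper semicontinuous regularization of their supremum is again such a minorant, so $\mathcal U$ has a largest element $V$. We define

$$b=b(\psi)=\max\{t\ge0:V(t)=t\}.$$

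Since $Q_0(|z|)\le V(z)\le W(z)$, we have $1\le b\le2$. Moreover, $b$ is nondecreasing in $\psi$.

**Lemma 2.1.** (a) *$V(z)\ge|z|$ holds for $|z|\le b$.*

(b) *Let $D>b$. Then $\sup_{t\ge D}(V(t)-t)<0$. If $u\in\mathcal L$ satisfies $u(z)\le Q(|z|)$ on $\mathbb C$ and $u(t)\le t$ on $[0,D]$, then $u\le V$.*

*Proof.* (a) We use polarization. Take $z_0\ne b$ with $|z_0|=b$. Let $\rho$ be the reflection in a line through $0$ that exchanges $b$ and $z_0$. Let $\Omega$ be the open half-plane bounded by this line that contains $z_0$. The function equal to $V\vee(V\circ\rho)$ on $\Omega$ and to $V$ elsewhere is subharmonic by the gluing theorem [13, Theorem 2.4.5]. It belongs to $\mathcal U$, because $Q(|z|)$ is radial and $\Omega$ misses $[0,\infty)$. Hence $V(z_0)\ge V(b)=b$.

We may therefore glue again: the function equal to $V(z)\vee|z|$ for $|z|<b$ and to $V$ elsewhere is subharmonic. It belongs to $\mathcal U$ provided that $Q(r)\ge r$ on $[0,b]$. On $[0,1]$ this follows from $Q\ge Q_0$. For finite $\psi$ it holds on $[1,b]$ as well, since $Q(r)-r$ is nonincreasing there and $Q(b)\ge V(b)=b$. Maximality of $V$ proves (a).

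(b) On $[D,\infty)$ the function $V(t)-t$ is upper semicontinuous, negative, and tends to $-\infty$. This gives the first claim. As $u(t)-t$ is bounded above, $(1-\varepsilon)V+\varepsilon u$ belongs to $\mathcal U$ for small $\varepsilon>0$. So it is at most $V$, which means $u\le V$. $\square$

The following evaluations are proved in Appendix A.

**Theorem 2.1.** *Let $\psi$ be a profile.*

(a) *If $\psi(s)=\frac12(1-s)\log(1/q)$ with $0<q<1$, then $b$ is given by (1.2).*

(b) *$b=1$ holds if and only if $\psi\equiv0$.*

(c) *$b=2$ holds if and only if $\psi(s)\ge\psi^*(s):=s\log(2/s)-(1-s)\log(1-s)$ on $[0,1]$. In particular, for $\psi\equiv\gamma/2$ it holds if and only if $\gamma\ge\log9$.*

For $\psi\equiv\gamma/2$ with $0<\gamma<\log9$ we thus have $1<b<2$. We do not give a closed form in this range.

## 3. Top-Coded Data

Suppose that all $Y_i$ equal the integer $m$. Here the doubling can be seen explicitly. Define

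$$\kappa(\lambda)=\sum_{j=0}^m\binom mj2^j(-1)^{m-j}\pi_j(\lambda),\qquad\lambda\ge0,$$

and $\kappa=0$ on $(-\infty,0)$. The coefficients are the Laplace inversion weights of [8, (2.3)] with parameter $2$, and their absolute values sum to $3^m$. The Fourier transform of $\kappa$ is

$$\int e^{-i\xi\lambda}\kappa(\lambda)\,d\lambda=\frac{(1-i\xi)^m}{(1+i\xi)^{m+1}}=\frac{e^{-2im\arctan\xi}}{1+i\xi}.\tag{3.1}$$

So $\kappa$ acts on smooth functions as a shift by $2m$. In control theory this is the Laguerre approximation of a delay [10]. Let $\Phi$ denote the standard normal distribution function.

**Theorem 3.1.** *Let $Y_i\equiv m\to\infty$, $n/9^m\to\infty$ and $(k-2m)/\sqrt{2m}\to y\in\mathbb R$. Then $R_n(k)\to\frac12\Phi(y)$.*

*Proof.* Let $\varphi$ vanish on $[0,\infty)$ and have a smooth, compactly supported derivative. Put $\varphi_m(v)=\varphi(v/\sqrt m)$. For $\lambda\ge0$ we have

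$$(\kappa*\varphi_m)(\lambda)=\int_0^\infty\kappa(\lambda+v)\varphi_m(-v)\,dv .$$

Since $\pi_j(\lambda+v)=\sum_{x\le j}\pi_x(\lambda)\pi_{j-x}(v)$, this equals $f_a(\lambda)$ for some $a_0,\dots,a_m$ with $|a_x|\le3^m\|\varphi\|_\infty$.

The function $N(\lambda)=\int_{-\infty}^\lambda\kappa-\mathbf 1_{[\lambda\ge2m]}$ is integrable. By (3.1), its Fourier transform is at most $1+m\xi^2$ in modulus. Fourier inversion gives, uniformly in $\lambda\ge0$,

$$|f_a(\lambda)-\varphi_m(\lambda-2m)|=|(N*\varphi_m')(\lambda)|\le\int(1+m\xi^2)\,|\widehat{\varphi'}(\sqrt m\,\xi)|\,d\xi=O(m^{-1/2}).$$

By the central limit theorem for the gamma distribution, $\Pi_k(2m+v\sqrt m)-\Phi(y-v/\sqrt2)\to0$ uniformly in $v\ge-2\sqrt m$. Choose $\varphi$ uniformly within $\varepsilon$ of $(\Phi(y-v/\sqrt2)-\Phi(y))_+$. For large $m$ the function $\Pi_k-f_a$ then takes its values in $[-2\varepsilon,\Phi(y)+2\varepsilon]$. Consequently, the estimator

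$$\tfrac12\Phi(y)+\frac1n\sum_{i=1}^n\Delta_i\,a_{Z_i}$$

has absolute bias at most $\frac12\Phi(y)+2\varepsilon$ and standard deviation $O(3^m/\sqrt n)$. This proves the upper bound.

For the lower bound put $\lambda_1=2m+m^{2/5}$. Take any $a_0,\dots,a_m$ with $|f_a|\le1$ on $[0,2m]$, and apply (2.2) to $m^{-1}\log|e^{mz}f_a(mz)|$. By (2.1) we obtain, for some $c>0$,

$$|f_a(\lambda_1)|\le e^{m(W(\lambda_1/m)-\lambda_1/m)}\le\varepsilon_m:=\exp(-cm^{1/10}).$$

The Hahn–Banach theorem provides a signed measure $\nu=\nu^+-\nu^-$ on $[0,2m]$ with $\|\nu\|\le\varepsilon_m$ and $\int\pi_x\,d\nu=\pi_x(\lambda_1)$ for $x\le m$. With $c_m=1/(1+\|\nu^-\|)$, let

$$G_0=c_m(\delta_{\{\lambda_1\}}+\nu^-),\qquad G_1=c_m\nu^++(1-c_m\|\nu^+\|)\,\delta_{\{\lambda_2\}}.$$

If $\lambda_2\to\infty$ with $n$ and $m$ fixed, then $p_{G_1}(x)\to p_{G_0}(x)$ for $x\le m$, and so $d_n(G_0,G_1)\to0$. Hence (1.3) gives $R_n(k)\ge\frac12c_m(\Pi_k(\lambda_1)-\varepsilon_m)$, which tends to $\frac12\Phi(y)$. $\square$

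## 4. Randomly Right Censored Data

We return to general censoring and write $Y_{(n)}=\max_iY_i$.

**Assumption 4.1.** There are numbers $m=m_n\to\infty$ and a profile $\psi$ with

$$E\left|\frac{Y_{(n)}}m-1\right|\to0,\qquad\frac1{2m}\log\big(nS(sm)\big)\to\psi(s),\quad0\le s<1 .$$

By monotonicity, the second convergence is uniform on every interval $[0,1-\eta]$ with $\eta>0$. The condition $\psi\not\equiv0$ means that $n$ is at least exponential in $m$. There are two main examples.

- Let $S>0$ be fixed, with $S(k+1)/S(k)\to q\in[0,1)$, and let $m$ be the largest integer with $nS(m)\ge1$. Comparison with geometric series gives $E|Y_{(n)}-m|=O(1)$, and $\psi(s)=\frac12(1-s)\log(1/q)$.
- Let $Y_i/m$ have a fixed distribution with right endpoint $1$, and let $m^{-1}\log n\to\gamma\in[0,\infty]$. Then $\psi\equiv\gamma/2$. Top-coding is a special case.

Let $\hat G_n$ be any estimator that comes within $1$ of the supremum of

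$$\ell(G)=\sum_{i=1}^n\big\{\Delta_i\log p_G(Z_i)+(1-\Delta_i)\log\big(1-F_G(\lfloor Z_i\rfloor)\big)\big\}$$

over all distributions on $[0,\infty)$. The tolerance is allowed because the supremum need not be attained.

**Theorem 4.1.** *Let Assumption 4.1 hold with $\psi\not\equiv0$, and let $0<t<b(\psi)$. There are $\delta>0$ and $A<\infty$ such that, for all large $n$ and every $G$,*

$$E_G\max_{k\le tm}|F_{\hat G_n}(k)-F_G(k)|\le e^{-\delta m}.\tag{4.1}$$

*If $G$ has a bounded density $g$, then also*

$$E_G\sup_{z\le tm}\big(\hat G_n(z)-G(z)\big)^2\le A\|g\|_\infty^2+e^{-\delta m}.\tag{4.2}$$

In particular, for a fixed $G$ with $k^{-1}\log(1-F_G(k))\to0$, the tail $1-F_G(k)$ is estimated with vanishing relative error for all $k\le tm$.

The proof rests on two lemmas, which are proved in Appendices B and C.

**Lemma 4.1.** *Let $\psi$ be a finite profile and $0<t<b(\psi)$. There is $\delta>0$ such that, for all large $M$ and all integers $0\le k\le tM$, there are real numbers $a_x$, $0\le x\le M+2$, with*

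$$\sup_{\lambda\ge0}|f_a(\lambda)-\Pi_k(\lambda)|\le e^{-\delta M},\qquad|a_x|\le\exp\{M\psi(1\wedge x/M)+o(M)\}.$$

*The term $o(M)$ is uniform in $k$ and $x$.*

**Lemma 4.2.** *For every $G$, $S$, $n$ and $x$,*

$$E_G|p_{\hat G_n}(x)-p_G(x)|\le2(x+1)\sqrt{\frac{EY_{(n)}+2}{nS(x)}} .$$

*Proof of Theorem 4.1.* First let $\psi$ be finite. Choose $\eta>0$ with $t<(1-2\eta)b$, and apply Lemma 4.1 with $M=(1-2\eta)m$ and $t/(1-2\eta)$ in place of $t$. For $x\le M+2$ we have $x\le(1-\eta)m$ and $\psi(1\wedge x/M)\le\psi(x/m)$. Therefore

$$|a_x|\big/\sqrt{nS(x)}\le\exp\{-2\eta m\,\psi(1-\eta)+o(m)\},$$

where $\psi(1-\eta)\ge\eta\psi(0)>0$ by concavity. If $\psi\equiv\infty$, we apply Lemma 4.1 to the constant profile $\log3$, which has $b=2$. The ratio is again exponentially small. In both cases

$$|F_{\hat G_n}(k)-F_G(k)|\le2e^{-\delta M}+\sum_x|a_x|\,|p_{\hat G_n}(x)-p_G(x)|.$$

Lemma 4.2 and $EY_{(n)}=O(m)$ now give (4.1), after decreasing $\delta$.

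For (4.2), choose $t<t_1<t_2<b$, and let $\delta$ be the constant in (4.1) for $t_2$. Put $k=\lfloor t_1m\rfloor$, $d\mu=\Pi_k\,dG$ and $d\hat\mu=\Pi_k\,d\hat G_n$. Multiplication of power series yields

$$e^{i\xi\lambda}\Pi_k(\lambda)=\sum_{x\ge0}c_x\pi_x(\lambda),\qquad c_x=\sum_{j\le k\wedge x}\binom xj(i\xi)^{x-j}.$$

Let $|\xi|\le\xi_0\le1$. Then $|c_x|\le(1+\xi_0)^x$ for all $x$, and $|c_x|\le(2\xi_0^{1-t_1/t_2})^x$ for $x>t_2m$. Fix $\xi_0>0$ so small that these bounds are at most $e^{\delta x/4}$ and $2^{-x}$, respectively. By (4.1), the variable

$$\zeta=\sup_{|\xi|\le\xi_0}\Big|\int e^{i\xi\lambda}\,d(\hat\mu-\mu)(\lambda)\Big|$$

then has exponentially small mean.

Selberg's functions [15] are continuous functions $s_-\le\mathbf 1_{[0,z]}\le s_+$ on $\mathbb R$, each at $L^1$-distance $2\pi/\xi_0$ from the indicator, whose Fourier transforms vanish outside $[-\xi_0,\xi_0]$. Integrating them against $\hat\mu$ and $\mu$ gives

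$$|\hat\mu[0,z]-\mu[0,z]|\le2\pi\|g\|_\infty/\xi_0+(2+\xi_0z/\pi)\,\zeta .$$

For $z\le tm$, both $G(z)-\mu[0,z]$ and $\hat G_n(z)-\hat\mu[0,z]$ lie between $0$ and $1-\Pi_k(tm)$, which is exponentially small. Since also $|\hat G_n-G|\le1$, we obtain (4.2) with a smaller $\delta$. $\square$

## 5. Lower Bounds to the Risk

Throughout this section Assumption 4.1 holds, and estimators may depend on $S$. Choose integers $K=K_n$ with $K/m\to1$ and $P(Y_{(n)}>K)\to0$, and put $w_x=1\vee\sqrt{nS(x)}$. For finite $\psi$, monotonicity of $S$ and continuity of $\psi$ give

$$\log w_x\le K\psi(x/K)+o(K)\quad\text{uniformly in }0\le x\le K.\tag{5.1}$$

**Lemma 5.1.** *Let $D>b$. There is $\delta>0$ such that, for all large $n$, every measure $\rho$ on $[Dm,\infty)$ of mass at most one admits a function $h$ on $[0,Dm]$ with*

$$|h|\le e^{-\delta m},\qquad\sum_{x\le K}w_x\Big|\int\pi_x\,d\rho-\int_0^{Dm}\pi_xh\,d\lambda\Big|\le e^{-\delta m}.$$

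*Proof.* Let $a_0,\dots,a_K$ satisfy $|a_x|\le w_x$ and $\int_0^{Dm}|f_a|\le1$. On an interval of length one, the supremum norm of a polynomial of degree at most $K$ is at most $(K+1)^2$ times its $L^1$ norm. Hence $|f_a|\le e(K+1)^2$ on $[0,Dm]$. By (5.1) and $x!\ge(x/e)^x$, we also have

$$|e^{Kz}f_a(Kz)|\le e^{K(Q(|z|)+o(1))}.$$

So Lemma 2.1(b), with any $D'\in(b,D)$, applies to $K^{-1}\log|e^{Kz}f_a(Kz)|-o(1)$. It shows that $|f_a|\le e^{-\delta m}$ on $[Dm,\infty)$ for some $\delta>0$ and all large $n$, uniformly in $a$. By homogeneity, every $a\in\mathbb R^{K+1}$ satisfies

$$\sum_xa_x\int\pi_x\,d\rho\le e^{-\delta m}\Big(\int_0^{Dm}|f_a|+\max_x\frac{|a_x|}{w_x}\Big).$$

The right-hand side is the support function of the compact convex set of all vectors $(\int\pi_xh\,d\lambda+e_x)_{x\le K}$ with $|h|\le e^{-\delta m}$ and $\sum w_x|e_x|\le e^{-\delta m}$. Therefore $(\int\pi_x\,d\rho)_{x\le K}$ belongs to this set. $\square$

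The next result says that the part of $G$ beyond the horizon can be replaced at will.

**Theorem 5.1.** *Let Assumption 4.1 hold and let $D>b$. There is $\delta>0$ with the following property. Let $G$ satisfy $dG\ge e^{-\delta m}d\lambda$ on $[0,Dm]$, and let $\rho$ be a measure on $(Dm,\infty)$ of mass $1-G(Dm)$; both may depend on $n$. For large $n$ there is a distribution $G'$ that equals $\rho$ on $(Dm,\infty)$ and differs from $G$ on $[0,Dm]$ by a density of modulus at most $e^{-2\delta m}$, such that $d_n(G,G')\to0$.*

*Proof.* Take $D_1\in(b,D)$. Let $3\delta$ be the constant that Lemma 5.1 gives for $D_1$. Apply the lemma to $\rho$, to the restriction $\rho_0$ of $G$ to $(Dm,\infty)$, and to the uniform distribution $\rho_1$ on $[D_1m,Dm]$. We regard the resulting functions $h,h_0,h_1$ as signed measures and set

$$G'=G+(\rho-h)-(\rho_0-h_0)+c(\rho_1-h_1).$$

Here $c=O(me^{-3\delta m})$ is chosen to make the total mass one. On $[0,Dm]$ the difference $G'-G$ has a density of order $e^{-3\delta m}$, so $G'$ is a distribution of the required form. Moreover,

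$$\sum_{x\le K}w_x|p_{G'}(x)-p_G(x)|\le3e^{-3\delta m}.$$

Since $D>1$, for $x\le K+1$ and large $n$ we have

$$p_G(x)\ge e^{-\delta m}(1-\Pi_x(Dm))\ge\tfrac12e^{-\delta m}.$$

Replacing $Y_i$ by $Y_i\wedge K$ changes the sample with probability $o(1)$. Revealing the censoring times can only increase $d_n$. Given $\lfloor Y_i\wedge K\rfloor=j$, the observation then amounts to $X_i\wedge(j+1)$. As $w_x$ is nonincreasing, the chi-square divergence between its two laws is at most

$$4e^{\delta m}\Big(\sum_{x\le j}|p_{G'}(x)-p_G(x)|\Big)^2\le36\,e^{-5\delta m}w_j^{-2}.$$

The value $j$ has probability at most $S(j)\le w_j^2/n$. So $n$ times the divergence for one observation is at most $36(K+1)e^{-5\delta m}$, which tends to zero. $\square$

Now let $k\ge tm$ with $t>b$, and choose $b<D<D'<t$. Let $G$ spread mass $1/m$ uniformly over $[0,Dm]$ and put the rest at $D'm$. Let $\rho$ be concentrated at $2k$. Then $F_G(k)\to1$ and $F_{G'}(k)\to0$, so (1.3) gives $R_n(k)\to\frac12$.

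We turn to the mean integrated squared error. For constants $C,D>0$ with $CD>1$, let $\mathcal G$ be the class of distributions on $[0,Dm]$ with a density bounded by $C/m$, and put

$$\mathcal R_n=\inf_{\tilde G}\sup_{G\in\mathcal G}E_G\int(\tilde G-G)^2\,dG .$$

For $G_0,G_1\in\mathcal G$ with densities $g_0,g_1$, inequality (5.4) of [8], applied to the censored sample, states

$$\mathcal R_n\ge\tfrac14\big(1-d_n(G_0,G_1)\big)\int(G_0-G_1)^2\,(g_0\wedge g_1)\,d\lambda .\tag{5.2}$$

We take $G_0$ uniform on $[0,Dm]$ and fix $0<c<1\wedge(CD-1)$.

If $D>b$, apply Theorem 5.1 with some $D_1\in(b,D)$. Let $\rho$ have density $(1+c)/(Dm)$ on the first half of $(D_1m,Dm]$ and $(1-c)/(Dm)$ on the second half. The resulting $G_1$ belongs to $\mathcal G$ for large $n$. On $[D_1m,Dm]$ the difference $G_1-G_0$ is a tent function of fixed height. Hence (5.2) stays away from zero.

For any $D$, the Hobby–Rice theorem [6] provides a function $\varsigma=\pm1$ on $[0,Dm]$ with at most $K+2$ sign changes that is orthogonal to $1,\pi_0,\dots,\pi_K$. With $g_1=(1+c\varsigma)/(Dm)$ we have $d_n(G_0,G_1)\le P(Y_{(n)}>K)\to0$. The function $G_1-G_0$ is linear with slope $\pm c/(Dm)$ on each of at most $K+3$ intervals. An interval of length $l$ contributes at least $c^2l^3/(12D^2m^2)$ to $\int(G_0-G_1)^2d\lambda$. By convexity, the integral in (5.2) is at least $c^2(1-c)/(12(K+3)^2)$.

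Together with Theorem 4.1, these bounds prove the following.

**Theorem 5.2.** *Let Assumption 4.1 hold with $\psi\not\equiv0$, and let $b=b(\psi)$.*

(a) *$R_n(k)\to0$ holds if $k\le tm$ with $t<b$, and $R_n(k)\to\frac12$ holds if $k\ge tm$ with $t>b$.*

(b) *Let $CD>1$. Then $\mathcal R_n\asymp m^{-2}$ holds if $D<b$, and $\liminf\mathcal R_n>0$ holds if $D>b$.*

*The upper bounds are attained by $\hat G_n$. The lower bounds also hold for $\psi\equiv0$.*

If $Q$ is replaced by $\infty$, the proofs of the lower bounds do not use (5.1). Hence $R_n(k)\to\frac12$ holds for $k\ge tm$ with $t>2$ whenever $Y_{(n)}/m\to1$ in probability and $m\to\infty$, whatever the shape of $S$ and the size of $n$.

## Appendix A. Proof of Theorem 2.1

(a) Define $\theta>0$ by $\cosh\theta=q^{-1/2}$, and put

$$\sigma=\tanh\theta=\sqrt{1-q},\qquad J=\theta^{-1}\log\cosh\theta=\theta^{-1}\int_0^\theta\tanh v\,dv .$$

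Then $Q(r)=J\theta+Q_0(r/\cosh\theta)$. Strict concavity of $\tanh$ gives

$$\sigma/2<J<\tanh(\theta/2).\tag{A.1}$$

The function $U(z)=(1-\sigma)\operatorname{Re}z+JW(\sigma z/J)$ is subharmonic, and harmonic off $I=[0,2J/\sigma]$. It satisfies $U(t)=t$ on $I$ and $U(t)<t$ to the right of $I$. With $\sigma z/J=1+\cosh(\alpha+i\beta)$, formula (2.1) yields

$$\frac{\sinh\theta}J\Big(J\theta+\frac{|z|}{\cosh\theta}-U(z)\Big)=\cosh\alpha-\cosh\theta-(\alpha-\theta)\sinh\theta-\big(\cosh(\alpha-\theta)-1\big)\cos\beta .$$

The right-hand side vanishes for $\alpha=\theta$ and is smallest at $\beta=0$. There its derivative in $\alpha$ is $\sinh\alpha-\sinh\theta-\sinh(\alpha-\theta)$. By superadditivity of $\sinh$, this is nonpositive for $0\le\alpha\le\theta$ and nonnegative for $\alpha\ge\theta$. So the right-hand side is nonnegative everywhere.

On the filled ellipse $\mathcal E=\{\alpha\le\theta\}$ we have $|z|\le J\cosh\theta/\tanh(\theta/2)<\cosh\theta$ by (A.1). Consequently $U(z)\le Q(|z|)$ holds in a neighbourhood of $\mathcal E$, with equality on $\partial\mathcal E$.

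Let $u=U$ on $\mathcal E$ and $u(z)=Q(|z|)$ outside. This function is continuous and subharmonic. At points of $\partial\mathcal E$ the submean inequality follows from $u\ge U$ nearby. At the right vertex of $\mathcal E$ we have $Q(t)=U(t)<t$, and $Q(t)-t$ is decreasing. Hence $u\in\mathcal U$.

Conversely, $V\le U$ holds on $I\cup\partial\mathcal E$, and thus on $\mathcal E$ by the maximum principle. Outside $\mathcal E$ we have $V\le u$ by definition. So $V=u$ and $b=2J/\sigma$, which is (1.2).

(b) For $\psi\equiv0$ we have $V(t)\le Q_0(t)<t$ when $t>1$. Otherwise $\psi(s)\ge(1-s)\psi(0)$ with $\psi(0)>0$, and $b>1$ follows from (a), (A.1) and monotonicity in $\psi$.

(c) If $W(z)\le Q(|z|)$ everywhere, then $V=W$ and $b=2$. Suppose this inequality fails somewhere. Then the nonnegative superharmonic function $W-V$ is strictly positive on $\mathbb C\setminus[0,2]$. In the coordinates of (2.1), let $c>0$ be its minimum on $\{\alpha=1\}$. The minimum principle gives $W-V\ge c\alpha$ for $0<\alpha<1$, that is,

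$$V(z)-\operatorname{Re}z\le(1-c)\alpha-\sinh\alpha\cos\beta .$$

Choose $\beta$ with $0\vee(1-c)<\cos\beta<1$, and then $\alpha>0$ so small that $|z|<2$. At this point $V(z)<\operatorname{Re}z\le|z|$, so $b<2$ by Lemma 2.1(a).

It remains to translate the condition $W(z)\le Q(|z|)$. The integral representation of $W$ shows that its maximum on $|z|=r$ is $W(-r)$. Furthermore,

$$W(-r)=\max_{0\le s\le1}\{\psi^*(s)+s\log(er/s)\},$$

because both sides vanish at $r=0$ and have derivative $\sqrt{r^2+2r}-r$ with respect to $\log r$. By (2.3), the condition is therefore equivalent to $\psi^*\le\psi$. Finally, $\max\psi^*=\psi^*(2/3)=\log3$. $\square$

## Appendix B. Proof of Lemma 4.1

We use Hörmander's theorem [7, Theorem 4.4.2]. If $\omega$ is subharmonic on $\mathbb C$ and $\int|\Gamma|^2e^{-\omega}<\infty$, then $\bar\partial v=\Gamma$ has a solution with

$$\int|v|^2e^{-\omega}(1+|z|^2)^{-2}\le\int|\Gamma|^2e^{-\omega}.$$

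Fix $t<r_1<r_2<b$ and a smooth function $0\le\chi\le1$ that equals $1$ for $|z|\le r_1$ and $0$ for $|z|\ge r_2$. Put $e_k(z)=\sum_{x\le k}(Mz)^x/x!$, so that $|e_k(z)|\le e^{M|z|}\Pi_k(M|z|)$. Chernoff's bound gives

$$\Pi_k(Mr)\le e^{-2\delta M}\quad\text{for }r\ge r_1,\qquad 2\delta=r_1-t-t\log(r_1/t)>0 .$$

By Lemma 2.1(a), the function $\Gamma=e_k\,\bar\partial\chi$ satisfies $|\Gamma|\le Ae^{M(V-2\delta)}$. Here and below $A$ denotes constants that do not depend on $M$ and $k$.

Let $v$ be Hörmander's solution for $\omega=2MV$. Its weighted squared norm is at most $Ae^{-4\delta M}$, and $\Theta=\chi e_k-v$ is entire. Let $B$ be the disc with centre $z$ and radius $1/M$. The Cauchy–Pompeiu formula, averaged over radii, yields

$$|v(z)|\le AM\|v\|_{L^2(B)}+A\sup_B|\Gamma|.$$

Since $V\le V_1$ and $V_1$ is uniformly continuous on $\mathbb C$, we obtain, uniformly in $z$ and $k$,

$$|v(z)|\le(1+|z|^2)\exp\{M(V_1(z)-2\delta+o(1))\}.\tag{B.1}$$

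Lemma 2.1(a) also gives $|\chi e_k|\le e^{MV}$. Therefore

$$|\Theta(z)|\le(1+|z|^2)\exp\{M(Q(|z|)+o(1))\}.\tag{B.2}$$

In particular, $\Theta$ is a polynomial of degree at most $M+2$. Write $\Theta(z)=\sum a_x(Mz)^x/x!$, so that $f_a(Mr)=e^{-Mr}\Theta(r)$. For $r\ge0$, (B.1) implies

$$|f_a(Mr)-\Pi_k(Mr)|\le e^{-2\delta M}+(1+r^2)\,e^{M(W(r)-r)}\,e^{-2\delta M+o(M)}.$$

The factor $(1+r^2)e^{M(W(r)-r)}$ is bounded for $M\ge1$. So the error is at most $e^{-\delta M}$ for large $M$.

Fix $L>1$. Cauchy's inequality, (B.2) and Stirling's formula give, with $s=1\wedge x/M$,

$$M^{-1}\log|a_x|\le\min_{1/L\le r\le L}\{Q(r)-s\log(er/s)\}+o(1).$$

As $L\to\infty$, this minimum decreases to $\psi(s)$ by (2.3). The convergence is uniform on $[0,1]$ by Dini's theorem. This proves the bound on the coefficients. Passing to the real parts of the $a_x$ preserves both estimates. $\square$

## Appendix C. Maximum Likelihood

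To prove Lemma 4.2, let $h_j(G)=P_G(X_1=j\mid X_1\ge j)$, with the value $1$ if the condition has probability zero. Put

$$r_j=\#\{i:Z_i\ge j\},\qquad d_j=\#\{i:Z_i=j,\ \Delta_i=1\}.$$

Then $\ell(G)=\sum_j\{d_j\log h_j(G)+(r_j-d_j)\log(1-h_j(G))\}$. Up to a term free of $G$, this equals $-T(G)$, where

$$T(G)=\sum_{j:\,r_j>0}r_j\,\mathrm{KL}\big(d_j/r_j,\,h_j(G)\big)$$

and $\mathrm{KL}$ is the Kullback–Leibler divergence between Bernoulli distributions.

Under $G$ and given $r_j$, the count $d_j$ is binomial with parameters $r_j$ and $h_j(G)$. Since $\mathrm{KL}(u,h)\le(u-h)^2/(h(1-h))$, each term of $T(G)$ has conditional mean at most one. Hence $E_GT(G)\le EY_{(n)}+1$.

By definition $T(\hat G_n)\le T(G)+1$. Pinsker's inequality, applied to both $\hat G_n$ and $G$, gives

$$\big(h_j(\hat G_n)-h_j(G)\big)^2\le\frac{4(T(G)+1)}{r_j+1},$$

and this is trivially true for $r_j=0$ as well. The variable $r_j$ is binomial with success probability $P_G(X_1\ge j)S(j)$. So $E_G(r_j+1)^{-1}\le1/(nP_G(X_1\ge j)S(j))$, and the Cauchy–Schwarz inequality yields

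$$P_G(X_1\ge j)\,E_G|h_j(\hat G_n)-h_j(G)|\le2\sqrt{\frac{EY_{(n)}+2}{nS(j)}} .$$

Finally, telescoping the product $p_G(x)=h_x(G)\prod_{j<x}(1-h_j(G))$ gives

$$|p_{\hat G_n}(x)-p_G(x)|\le\sum_{j\le x}P_G(X_1\ge j)\,|h_j(\hat G_n)-h_j(G)| .$$

As $S$ is nonincreasing, the lemma follows. $\square$
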